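# Learning DNF with Respect to the Uniform Distribution, One Coset at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Jackson's theorem that DNF is learnable in polynomial time with respect to the uniform distribution using membership queries. The proof uses no boosting and no search for large Fourier coefficients. The learner queries the target on a random subspace of logarithmic dimension and on $n$ translates of it. From the answers, an explicit formula predicts the Fourier spectrum of the target on any other translate. An instance is then labeled by solving one small linear program on the translate that contains it.

## 1 Introduction

Suppose that Bob holds a secret DNF expression $f$ with $s$ terms over $n$ variables. Alice sends him a list of assignments, and he sends back the value of $f$ on each. After this exchange Alice is shown a uniformly random assignment $x$, and she wins if she announces $f(x)$. Can she win 99 times out of 100 while doing an amount of work polynomial in $n$ and $s$?

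Jackson [9] proved that she can if she may ask her questions one after another. His Harmonic Sieve runs Freund's boosting algorithm [4] on top of the Goldreich–Levin algorithm for finding large Fourier coefficients [7, 13]. Later versions of the Sieve are faster [1, 2] and need only a single list of questions [2]. Kalai, Samorodnitsky, and Teng [10] showed that the large Fourier coefficients of a DNF suffice to approximate it. Building on their work, Feldman [3] gave the simplest earlier proof of Jackson's theorem that we know of. His algorithm maintains a bounded hypothesis, searches for a Fourier coefficient on which it differs from the target, corrects that coefficient, and repeats.

These proofs all have an outer loop that improves a hypothesis and an inner randomized search through the $2^n$ parity functions. We give a proof that needs neither. Alice never tries to fit $f$ on the whole cube. Given $x$, she reconstructs $f$ only on the coset through $x$ of a random subspace of polynomial size.

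Two tools make this possible. The first is a formula that predicts the spectrum of an arbitrary Boolean function on an unseen coset from its spectra on $n+1$ fixed cosets. It follows from one second-moment calculation. The second is linear programming, which finds a bounded function on the coset with nearly the predicted spectrum. When $f$ is a DNF, an inequality from [10], which we reprove in a few lines, forces this function to agree in sign with $f$ on most of the coset.

Section 2 fixes notation and Section 3 develops the two tools. Section 4 proves the theorem and compares the proof with earlier work, including the sources of its ingredients. Section 5 treats majorities of parities, and Section 6 lists two questions.

## 2 Definitions and notation

### 2.1 Functions and cosets

Boolean functions take values in $\{-1,+1\}$, with $+1$ meaning `true`, and we set $\mathrm{sign}(0)=+1$. A *term* is a conjunction of literals. The *DNF-size* of $f$ is the least $s\ge 1$ such that $f$ is a disjunction of $s$ terms. For a real-valued function $g$ on a finite set, $L_\infty(g)$ is the maximum of $|g|$ and $L_1(g)$ is the sum of $|g|$.

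We regard $\{0,1\}^n$ as a vector space modulo 2, with unit vectors $e_1,\dots,e_n$. Throughout, $M$ is a uniformly random $n\times k$ binary matrix and $m=2^k$. Such a matrix maps any basis of $\{0,1\}^k$ to independent uniform vectors. For $y\in\{0,1\}^n$ we write
$$f_y(u)=f(y+Mu),\qquad u\in\{0,1\}^k .$$
Thus $f_y$ is a table of $m$ entries that lists $f$ on the coset through $y$ of the column space of $M$. We do not require $M$ to have full rank. Variables under $\mathbf{E}$ and $\mathbf{Pr}$ are uniform and independent unless a distribution is named.

### 2.2 The learning model

The membership oracle $MEM(f)$ returns $f(x)$ for any requested $x$. The example oracle $EX(f,D)$ returns $\langle x,f(x)\rangle$ with $x$ drawn from $D$. A learner is given these oracles, $n$, and $\epsilon,\delta\in(0,1)$, but not the DNF-size $s$ of $f$. It *learns DNF with respect to $D$ using membership queries* if, with probability at least $1-\delta$, it outputs an $h$ with $\mathbf{Pr}_D[h\ne f]\le\epsilon$ within time polynomial in $n$, $s$, $1/\epsilon$, and $\log(1/\delta)$. The hypothesis $h$ must be a deterministic program that makes no oracle calls and obeys a time bound of the same form.

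### 2.3 The Fourier transform

We need the Fourier transform only on the small cube $\{0,1\}^k$, where it can be computed exactly in time polynomial in $m$. For $b\in\{0,1\}^k$ let $\chi_b(u)=(-1)^{b\cdot u}$ and $\hat g(b)=\mathbf{E}_u[g(u)\chi_b(u)]$. The parities $\chi_b$ are an orthonormal basis, so $g=\sum_b\hat g(b)\chi_b$ and $\sum_b\hat g(b)^2=\mathbf{E}[g^2]$ (Parseval's identity). The convolution $(g_1*g_2)(u)=\mathbf{E}_v[g_1(v)g_2(v+u)]$ has coefficients $\hat g_1(b)\hat g_2(b)$.

### 2.4 Two standard results

We use two results without proof.

- **Linear programming [11].** A deterministic algorithm finds an optimal solution of a rational linear program, when one exists, in time polynomial in the length of the program. Section 4.3 shows how to do without this result.
- **Hoeffding's inequality.** The mean of $N$ independent copies of a $\{0,1\}$-valued variable differs from its expectation by $\lambda$ or more with probability at most $2e^{-2\lambda^2N}$. We use this only to test finished hypotheses.

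## 3 Two tools

Nothing in this section is specific to DNF.

### 3.1 Predicting the spectrum on a coset

If $f$ is a parity function, then flipping bit $i$ of $y$ multiplies $\hat f_y(b)$ by a sign that does not depend on $y$. We will show that every Boolean function behaves this way, up to a small error in each coefficient. The reason is that the product $\hat f_y(b)\hat f_{y+e}(b)$ is a coefficient of $f_y*f_{y+e}$. Each value of this convolution is a sample estimate of the correlation between $f$ and a shift of $f$, and that correlation does not involve $y$.

**Lemma 1** *For every Boolean $f$ and all $y,e\in\{0,1\}^n$,*
$$\mathbf{E}_M\Big[\sum_b\big(\hat f_y(b)\hat f_{y+e}(b)-\hat f_0(b)\hat f_e(b)\big)^2\Big]\le\frac{16}{m}.$$

**Proof:** For $x,z\in\{0,1\}^n$ let
$$d(x,z)=f(y+x)f(y+x+e+z)-f(x)f(x+e+z).$$
Then $|d|\le 2$. Also $\mathbf{E}_x[d(x,z)]=0$ for every $z$, because $y+x$ is uniform when $x$ is. The function $f_y*f_{y+e}-f_0*f_e$ takes the value $\mathbf{E}_v[d(Mv,Mu)]$ at $u$. By Parseval's identity, the left side of the lemma therefore equals
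$$\mathbf{E}_{u,v,w}\,\mathbf{E}_M\big[d(Mv,Mu)\,d(Mw,Mu)\big].$$
If $v\notin\{0,u,w,u+w\}$, then $Mv$ is uniform and independent of the pair $(Mu,Mw)$, so the inner expectation is $0$. The remaining case has probability at most $4/m$, and there the inner expectation is at most $4$. □

With $e=0$, the lemma says that the magnitude of $\hat f_y(b)$ hardly depends on $y$. With $e=e_i$, it says that flipping bit $i$ affects the sign of a large coefficient at $y$ just as it does at the origin. This suggests predicting $\hat f_y(b)$ by
$$P_y(b)=\hat f_0(b)\prod_{i:\,y_i=1}\mathrm{sign}\big(\hat f_0(b)\hat f_{e_i}(b)\big).\tag{1}$$
For any $y$, this can be computed from the $n+1$ tables $f_0,f_{e_1},\dots,f_{e_n}$.

**Lemma 2** *For every Boolean $f$ and every $y\in\{0,1\}^n$,*
$$\mathbf{E}_M\big[L_\infty(\hat f_y-P_y)\big]\le 8\,(n/m)^{1/4}.$$

**Proof:** The case $y=0$ is trivial. Otherwise take a path $0=y^0,y^1,\dots,y^r=y$ with $r\le n$, whose $j$th step turns on bit $i_j$. Put $c_j(b)=\hat f_{y^j}(b)$. Let $\Delta$ be the largest of the numbers
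$$\big|c_j(b)^2-c_0(b)^2\big|\qquad\text{and}\qquad\big|c_{j-1}(b)c_j(b)-\hat f_0(b)\hat f_{e_{i_j}}(b)\big|$$
over all $b$ and all $1\le j\le r$. Summing Lemma 1 over the $2r$ pairs $(y^j,0)$ and $(y^{j-1},e_{i_j})$ gives $\mathbf{E}_M[\Delta^2]\le 32n/m$.

Now fix $M$ and $b$, and drop $b$ from the notation. We must bound $|c_r-P_y|$. Note that $|P_y|=|c_0|$.

If $c_0^2\le 2\Delta$, then $c_r^2\le3\Delta$, and so $|c_r-P_y|\le(\sqrt3+\sqrt2)\sqrt\Delta$.

If $c_0^2>2\Delta$, then $c_j^2>\Delta$ for every $j$, and so $|c_{j-1}c_j|>\Delta$. Hence $c_{j-1}c_j$ is nonzero and has the same sign as $\hat f_0\hat f_{e_{i_j}}$. Multiplying these signs along the path shows that $c_r$ has the same sign as $P_y$. Therefore
$$|c_r-P_y|=\big||c_r|-|c_0|\big|\le\sqrt{|c_r^2-c_0^2|}\le\sqrt\Delta .$$

So $L_\infty(\hat f_y-P_y)\le(\sqrt3+\sqrt2)\sqrt\Delta$ for every $M$. By Jensen's inequality $\mathbf{E}_M[\sqrt\Delta]\le(32n/m)^{1/4}$, and $(\sqrt3+\sqrt2)\,32^{1/4}<8$. □

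### 3.2 Fitting a bounded function to a spectrum

Lemma 2 does not let us recover $f_y$ by inverting the Fourier transform, since $m$ small errors may add up to a large one. We also use the knowledge that $f_y$ is bounded. Given a rational vector $P$ indexed by $\{0,1\}^k$, let $\mathtt{FIT}(P)$ be a function $g:\{0,1\}^k\to[-1,1]$ that minimizes $L_\infty(\hat g-P)$. It is found by a linear program in the $m+1$ unknowns $g(u)$ and $\lambda$:
$$\text{minimize }\lambda\quad\text{subject to}\quad -1\le g(u)\le1\ \text{ for all }u,\qquad-\lambda\le\hat g(b)-P(b)\le\lambda\ \text{ for all }b.$$
We fix a deterministic polynomial-time solver, so that $\mathtt{FIT}(P)$ depends on $P$ alone.

**Lemma 3** *If $g=\mathtt{FIT}(P)$, then $L_\infty(\hat F-\hat g)\le2L_\infty(\hat F-P)$ for every $F:\{0,1\}^k\to[-1,1]$.*

**Proof:** The function $F$ is a candidate in the minimization, so $L_\infty(\hat g-P)\le L_\infty(\hat F-P)$. Apply the triangle inequality. □

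## 4 Learning DNF with respect to uniform

We need one property of DNF: a bounded function with nearly the right spectrum has the right sign at most points. This is the inequality of Kalai, Samorodnitsky, and Teng [10], a relative of Fact 8 of [9]. We give Feldman's proof [3], which works equally well on a coset.

**Fact 4** *Let $f$ be a DNF with $s$ terms. For all $M$ and $y$ and every $g:\{0,1\}^k\to[-1,1]$,*
$$\mathbf{Pr}_u[\mathrm{sign}(g(u))\ne f_y(u)]\le(2s+1)\,L_\infty(\hat f_y-\hat g).$$

**Proof:** Let $T_j(u)\in\{0,1\}$ indicate whether $y+Mu$ satisfies the $j$th term. The indicator that $y+Mu$ satisfies a given literal is $(1\pm\chi_b(u))/2$, where $b$ is a row of $M$. Multiplying these out shows that $T_j$ is an average of signed parities. Hence $p=2\sum_jT_j-1$ satisfies $L_1(\hat p)\le2s+1$.

Since $f$ is true exactly when some term is, $f_y\,p\ge1$ everywhere. Since $|g|\le1$, the difference $f_y-g$ is zero or has the sign of $f_y$. Thus $|f_y-g|\le(f_y-g)\,p$ everywhere, and
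$$\mathbf{E}\big[|f_y-g|\big]\le\sum_b\hat p(b)\big(\hat f_y(b)-\hat g(b)\big)\le(2s+1)\,L_\infty(\hat f_y-\hat g).$$
Finally, $|f_y-g|\ge1$ wherever $\mathrm{sign}(g)\ne f_y$. □

### 4.1 The coset decoder

We can now recover most entries of a table $f_y$ without querying it. To label a particular instance $x$, we arrange for $x$ to sit at a random position $u^*$ of the table. Figure 1 gives the algorithm.

> **Invocation:** $h\leftarrow\mathtt{COSET}(n,k,MEM(f))$
> **Input:** Number of variables $n$; dimension $k$; membership oracle for $f$
> **Output:** A Boolean hypothesis $h$
>
> 1. Choose an $n\times k$ binary matrix $M$ and a point $u^*\in\{0,1\}^k$ uniformly and independently.
> 2. Query and store the tables $f_0,f_{e_1},\dots,f_{e_n}$.
> 3. **return** the program $h$ that, on input $x$, sets $y=x+Mu^*$, computes $P_y$ by (1), computes $g_y=\mathtt{FIT}(P_y)$, and outputs $\mathrm{sign}(g_y(u^*))$.

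Figure 1: The `COSET` algorithm.

**Lemma 5** *`COSET` makes $(n+1)m$ nonadaptive queries, and both `COSET` and its hypothesis $h$ run in time polynomial in $n$ and $m$. If $f$ has DNF-size $s$, then*
$$\mathbf{E}_{M,u^*}\big[\mathbf{Pr}_x[h(x)\ne f(x)]\big]\le16\,(2s+1)\,(n/m)^{1/4}.$$

**Proof:** Every number in the linear program is a multiple of $1/m$ in $[-1,1]$, so the resource bounds are immediate.

For fixed $M$ and $u^*$, the point $y=x+Mu^*$ is uniform. So $M$, $y$, and $u^*$ are independent and uniform. Moreover $f(x)=f_y(u^*)$, and $g_y$ is determined by $M$ and $y$. By Fact 4, Lemma 3, and Lemma 2, in that order, the expected error is
$$\begin{aligned}
\mathbf{E}_{M,y}\big[\mathbf{Pr}_{u^*}[\mathrm{sign}(g_y(u^*))\ne f_y(u^*)]\big]
&\le(2s+1)\,\mathbf{E}_{M,y}\big[L_\infty(\hat f_y-\hat g_y)\big]\\
&\le2(2s+1)\,\mathbf{E}_{M,y}\big[L_\infty(\hat f_y-P_y)\big]\\
&\le16(2s+1)(n/m)^{1/4}.\qquad\square
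\end{aligned}$$

### 4.2 Strongly learning DNF

By Lemma 5, taking $m$ of order $ns^4/\epsilon^4$ gives expected error at most $\epsilon$. It remains to raise the confidence and to cope with not knowing $s$, and the usual method of repeating and testing does both. We include the extension to nonuniform distributions that Jackson obtains in the proof of his main theorem [9, Theorem 10].

**Theorem 6 (Jackson)** *Membership queries suffice to learn DNF in polynomial time with respect to the uniform distribution. More generally, for any distribution $D$ with $L=L_\infty(2^nD)$, a learner given $MEM(f)$ and $EX(f,D)$ can, with probability at least $1-\delta$, output an $h$ with $\mathbf{Pr}_D[h\ne f]\le\epsilon$ in time polynomial in $n$, $s$, $1/\epsilon$, $\log(1/\delta)$, and $L$. The learner needs to know neither $s$ nor $L$.*

**Proof:** Let $t=\lceil\log_2(2/\delta)\rceil$. For $k=1,2,\dots$, run `COSET` $t$ times independently, and test each hypothesis on $\lceil8\epsilon^{-2}\ln(2^{k+2}t/\delta)\rceil$ fresh examples from $EX(f,D)$. Output the first hypothesis whose observed error is at most $3\epsilon/4$. For the analysis, imagine that all runs and tests are carried out.

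By Hoeffding's inequality, a given test at stage $k$ is off by $\epsilon/4$ or more with probability at most $\delta/(2^{k+1}t)$. So with probability at least $1-\delta/2$ no test is off by that much. In that case every accepted hypothesis has error at most $\epsilon$, and every hypothesis with error at most $\epsilon/2$ passes its test.

Let $K$ be the least $k$ with $16(2s+1)(n/2^k)^{1/4}\le\epsilon/(4L)$, so that $2^K=O(n(sL/\epsilon)^4)$. Error with respect to $D$ is at most $L$ times error with respect to uniform. By Lemma 5 and Markov's inequality, each run at stage $K$ has error at most $\epsilon/2$ with respect to $D$ with probability at least $1/2$. Some run at that stage does so with probability at least $1-2^{-t}\ge1-\delta/2$.

Hence, with probability at least $1-\delta$, the learner stops by stage $K$ with a hypothesis of error at most $\epsilon$. The work through stage $K$, and the time to evaluate the hypothesis, are polynomial in the stated parameters. For the uniform distribution $L=1$. □

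### 4.3 Implementation considerations

The proof is now complete, but it is worth checking that no difficulty is concealed in the appeal to linear programming. An approximate solution is enough, and the add-and-clip step used in [3] supplies one.

Start with $g=0$ and repeat the following $m^2$ times. Choose $b$ maximizing $|P(b)-\hat g(b)|$, add $\mathrm{sign}(P(b)-\hat g(b))\,\chi_b/m$ to $g$, and clip the values of $g$ to $[-1,1]$. Return the iterate with the least $L_\infty(\hat g-P)$.

To analyze this, let $F$ be as in Lemma 3 and put $\eta=L_\infty(\hat F-P)$. Suppose that $|P(b)-\hat g(b)|>\eta+1/m$ at some step. Then $\hat F(b)-\hat g(b)$ has the same sign as $P(b)-\hat g(b)$ and magnitude above $1/m$. The addition therefore lowers $\mathbf{E}[(F-g)^2]$ by more than $1/m^2$, and clipping cannot raise it. This quantity is at most $1$ initially, so the supposition fails at some step. Lemma 3 thus holds with an extra $1/m$ on the right, which changes the constant $16$ in Lemma 5 to $17$.

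We have not tried to optimize the running time. A run of `COSET` with expected error $\epsilon$ makes $O(n^2s^4/\epsilon^4)$ queries, and each evaluation of $h$ calls `FIT`. The algorithm of [2], which runs in time $\tilde O(ns^4/\epsilon)$, is much faster.

### 4.4 Comparison with previous proofs

Jackson's proof [9] needs a boosting theorem, control over the distributions that the booster creates, approximate oracles for those distributions, and a real-valued Goldreich–Levin algorithm. Feldman's proof [3] reduces this list to three parts:

1. The inequality of Fact 4.
2. The Goldreich–Levin (or Kushilevitz–Mansour) algorithm, which he cites. Its proof involves a recursive search, a sampling formula for the Fourier weight below each node, and a bound on the number of surviving nodes.
3. A loop that reruns that algorithm on each new hypothesis, with a convergence proof that allows for the estimation errors.

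Our proof keeps the first part. It replaces the other two by formula (1), justified in Lemmas 1 and 2, and by the triangle inequality of Lemma 3. No Fourier coefficient of a function on $n$ variables is ever defined or estimated. `COSET` has one parameter, and it has no thresholds, candidate lists, or intermediate hypotheses. In the earlier proofs the optimization ranges over functions on $2^n$ points, so each step of it needs a new randomized search. Here the optimization is over an explicit table, and the analysis does not depend on how it is solved.

Several ingredients besides Fact 4 have a history. Querying a random subspace and its shifts by unit vectors comes from the pairwise-independence proofs of the Goldreich–Levin theorem, due to Rackoff (see [6]) and Levin [14]. That pattern of queries is used inside boosting in [1, 2]. Those algorithms, like sparse Walsh–Hadamard transforms [15], read the bits of a parity from sign changes such as the ones in (1). Lemmas 1 and 2 adapt this idea so that it predicts a whole coset spectrum, with no need to decide which parities are significant.

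Recovering one value by decoding a random low-dimensional subspace through it is a standard method of local decoding [16]. That random affine restrictions preserve Fourier-analytic structure is familiar in property testing [8]. In recent work on agnostic learning, Gheorghiu [5] also gives up a global approximation of the DNF and reconstructs on restrictions at prediction time. He uses a Cartesian grid, and his reconstruction on each restriction searches for corrections and applies them in turn.

What we believe to be new is the proof of Theorem 6 by predicting the spectrum of one coset and decoding it there, together with the derivation of that prediction from Lemma 1.

## 5 Learning TOP

The only property of $f$ used above is that each table $f_y$ admits a function $p$ with $f_y\,p\ge1$ and $L_1(\hat p)\le2s+1$. Suppose that $f$ belongs to the class TOP of [9], so that $f$ is true exactly when more than half of some signed parities $\psi_1,\dots,\psi_s$ equal $+1$. Each $\psi_j(y+Mu)$ is a signed parity of $u$, so $p(u)=2\sum_j\psi_j(y+Mu)-1$ has both properties. This gives the following.

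**Corollary 7** *Theorem 6 holds, with the same algorithm, when $f$ is a majority vote of $s$ signed parities.*

Our hypothesis is not itself expressed as a majority of parities. The corollary therefore does not recover Jackson's further result that TOP is *properly* learnable [9, Theorem 12].

## 6 Further work

The hypothesis of `COSET` solves a new linear program for every instance. Can the solutions on a few cosets be combined directly into one majority of parities? This would give proper learning of TOP by the same method.

Lemma 1 relies on the invariance of the uniform distribution under translation. DNF is also learnable with respect to constant-bounded product distributions [9, Theorem 19], for which $L$ can be exponentially large. It would be interesting to know what should replace cosets in that setting.
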